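# Limits of large deviation efficiency in measuring quantum relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the tail probabilities of a consistent estimator of $D(\rho\|\sigma)$ can decay when $\sigma$ is known. The dimension $d$ is fixed, both states have full rank, and we treat the whole lower tail and the upper tail up to a critical threshold. We strengthen the Bahadur type bound by a term that comes from non-commutativity and has the best possible constant. Consequently, an estimator whose tails decay exponentially at all states misses the Bahadur type bound at every $\rho$ that does not commute with $\sigma$. For any consistent estimator, the generic pairs of a state and a threshold at which the bound is attained form a set of Hausdorff dimension at most $d$, in a space of dimension $d^2$. An explicit estimator reaches dimension $d$ when $\sigma$ is not completely mixed. We also find the exact exponents of Hayashi's estimator based on Schur transform, and show that no consistent estimator exceeds them in a local average along the orbit $\sigma^{it}\rho\sigma^{-it}$. No covariance is assumed.

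## 1 Introduction

Suppose that we estimate $D(\rho\|\sigma):=\mathrm{Tr}\,\rho(\log\rho-\log\sigma)$ from $n$ copies of an unknown state $\rho$, where $\sigma$ is known. Hayashi [1] gave an estimator based on Schur transform that asymptotically attains the Cramér–Rao type bound, which is the relative varentropy
$$V(\rho\|\sigma):=\mathrm{Tr}\,\rho\big(\log\rho-\log\sigma-D(\rho\|\sigma)\big)^2 .$$
He also showed that its tail probabilities decay exponentially [1, Theorem 4], but gave no converse for the exponents. This paper studies how far they can be improved.

In the classical case, the answer is simple. Bahadur's argument [2] bounds the exponent of every consistent estimator by a minimum of relative entropies. By Sanov's theorem, the plug-in estimator attains this bound at all distributions simultaneously.

The bound has a quantum version due to Nagaoka; see [3, Theorem 2] and [4]. For one-parameter models and small errors, the paper [3] attained it at one prescribed state, and derived a smaller bound under a uniformity condition called strong consistency. For tomography, the recent paper [5] showed that the bound can be approached at each prescribed pair of states, and that Keyl's smaller rate [4] is optimal among covariant protocols. The paper [6] studied hypothesis testing with covariant measurements. In composite hypothesis testing, the worst-case exponent is known to be sometimes smaller than all pairwise exponents [7, 8, 9], and the paper [10] gave a single-copy criterion for related regularization problems. These results do not determine on how large a set of states a single unrestricted estimator can attain the bound.

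We answer this question in three steps. All results concern full-rank states in fixed dimension. They cover the whole lower tail, and the upper tail up to the critical thresholds defined in Sections 2 and 4.

In the first step, we add a term to the Bahadur type bound. Let $\beta$ be the exponent of a fixed tail event, regarded as a function of the true state. Let $\tau$ minimize $D(\cdot\|\rho)$ over the states whose relative entropy to $\sigma$ lies in the closure of that tail. Every consistent estimator satisfies
$$\beta(\rho)+\int_{-\infty}^{\infty}\frac{\pi\,\beta(\rho^{it}\tau\rho^{-it})}{2\sinh^2\pi t}\,dt\le D(\tau\|\rho).$$
The known bound is this inequality without the integral. Hence, attaining it at one state that does not commute with $\sigma$ destroys the exponential decay at other states.

In the second step, we allow such a loss and determine the largest possible dimension of the attainment set, assuming that $\sigma$ is not completely mixed. Among generic pairs of a state and a threshold, it is exactly $d$ out of $d^2$. At almost every state, the bound is missed for all thresholds in our range. On a connected smooth family of generic states, the bound is attainable throughout if and only if the members of the family commute with each other.

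In the third step, we identify the exponent that can be guaranteed at all states. The estimator of [1] has an exponent given by the sandwiched Rényi relative entropy. No consistent estimator exceeds it in a local average along the orbit $\sigma^{it}\rho\sigma^{-it}$, so any gain at one state causes a loss at another state of the same orbit.

Our main tool is Hirschman's refinement of the three lines theorem [11]. We borrow the idea of applying complex interpolation to entropic quantities from [12, 13, 14], and apply it to the acceptance probability of a test.

Section 2 derives the strengthened bound, and Section 3 studies attainability. Section 4 treats the estimator of [1] and gives an example showing the sharpness of our constant. The appendices contain the remaining proofs.

## 2 Bahadur type bound

Let $\mathcal S$ be the set of full-rank states on $\mathcal H=\mathbb C^d$, and fix $\sigma\in\mathcal S$. "Almost every" refers to the Lebesgue measure. An estimator is a sequence of arbitrary POVMs on $\mathcal H^{\otimes n}$ with real outcomes $\hat D_n$. It is *consistent* when $\hat D_n\to D(\rho\|\sigma)$ in probability for every $\rho\in\mathcal S$. We define
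$$\beta^-(\rho,R):=\liminf_{n\to\infty}\frac{-1}{n}\log P_\rho\{\hat D_n<R\},\qquad \beta^+(\rho,R):=\liminf_{n\to\infty}\frac{-1}{n}\log P_\rho\{\hat D_n>R\}.$$
The estimator is *exponentially consistent* when $\beta^\pm(\rho,D(\rho\|\sigma)\pm\epsilon)>0$ for all $\rho\in\mathcal S$ and $\epsilon>0$.

For $\rho\ne\sigma$ and $\alpha>0$, we put
$$\psi(\alpha):=\log\mathrm{Tr}\,e^{\alpha\log\rho+(1-\alpha)\log\sigma},\qquad \tau_\alpha:=e^{\alpha\log\rho+(1-\alpha)\log\sigma-\psi(\alpha)} .$$
Since $\log\rho-\log\sigma$ is not a scalar, we have $\psi''>0$. The function $D(\tau_\alpha\|\sigma)=\alpha\psi'(\alpha)-\psi(\alpha)$ has derivative $\alpha\psi''(\alpha)$. It therefore increases from $0$ to a limit $R_c(\rho)$, and equals $D(\rho\|\sigma)$ at $\alpha=1$. We work on the set
$$\Omega:=\{(\rho,R):\ \rho\in\mathcal S,\ [\rho,\sigma]\neq0,\ 0<R<R_c(\rho),\ R\ne D(\rho\|\sigma)\}.$$

For $(\rho,R)\in\Omega$, we choose $\alpha\neq1$ with $D(\tau_\alpha\|\sigma)=R$ and write
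$$\tau:=\tau_\alpha,\qquad \tau(t):=\rho^{it}\tau\rho^{-it},\qquad \kappa:=\frac{1-\alpha}{\alpha},\qquad B(\rho,R):=D(\tau\|\rho).$$
By the inverse function theorem, $\Omega$ is open, and $\tau$ and $\kappa$ depend smoothly on $(\rho,R)$. In $\beta^\pm$, we take the sign of $R-D(\rho\|\sigma)$. Thus $\kappa>0$ for the lower tail and $\kappa<0$ for the upper tail.

Every state $\omega$ satisfies
$$D(\omega\|\rho)-B(\rho,R)+\kappa\big(D(\omega\|\sigma)-R\big)=\frac1\alpha D(\omega\|\tau).\tag{1}$$
Indeed, the difference of the two sides does not depend on $\omega$, and it vanishes at $\omega=\tau$. Hence $B(\rho,R)$ is the minimum of $D(\omega\|\rho)$ under $D(\omega\|\sigma)\le R$ for the lower tail, and under $D(\omega\|\sigma)\ge R$ for the upper tail. The *Bahadur type bound* is the inequality $\beta^\pm(\rho,R)\le B(\rho,R)$.

All our converse results come from the following lemma, which is proved in Appendix A.

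**Lemma 1.** *Let $0\le T_n\le I$ be operators on $\mathcal H^{\otimes n}$ such that $\mathrm{Tr}\,T_n\omega^{\otimes n}\to1$ for every $\omega$ in a nonempty open set $K\subset\mathcal S$. Then*
$$\beta(\omega):=\liminf_{n\to\infty}\frac{-1}{n}\log\mathrm{Tr}\,T_n\omega^{\otimes n}$$
*is finite and continuous on $\mathcal S$. Further, let $\rho\in\mathcal S$, let $W$ be a positive definite matrix, and put $A:=W^{-1/2}\rho W^{-1/2}$. If $\omega\in K$ commutes with $A$, then*
$$\int_{-\infty}^\infty\frac{\pi\,\beta(W^{it}\rho W^{-it})}{2\cosh^2\pi t}dt+\int_{-\infty}^\infty\frac{\pi\,\beta(W^{it}\omega W^{-it})}{2\sinh^2\pi t}dt\le\mathrm{Tr}\,\omega(\log\omega-\log W-\log A).\tag{2}$$

The weight $\pi/(2\cosh^2\pi t)$ is a probability density. The choice $W=\rho$ gives our first main result.

**Theorem 2.** *Every consistent estimator satisfies, for all $(\rho,R)\in\Omega$,*
$$\beta^\pm(\rho,R)+\int_{-\infty}^\infty\frac{\pi\,\beta^\pm(\tau(t),R)}{2\sinh^2\pi t}\,dt\le B(\rho,R).\tag{3}$$

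*Proof.* Let $T_n$ be the POVM element of the tail event. By consistency, Lemma 1 applies with
$$K=\{\omega\in\mathcal S:\pm(D(\omega\|\sigma)-R)>0\}.\tag{4}$$
We use (2) with $W=\rho$, $A=I$ and $\omega=\tau_{\alpha'}$. Here $\alpha'<\alpha$ for the lower tail and $\alpha'>\alpha$ for the upper tail, so that $\tau_{\alpha'}\in K$. The right-hand side is $D(\tau_{\alpha'}\|\rho)$. As $\alpha'\to\alpha$, the continuity of $\beta^\pm(\cdot,R)$ and Fatou's lemma give (3). ∎

Section 4 shows that the integral in (3) cannot be multiplied by any universal constant larger than one.

**Corollary 3.** *If a consistent estimator satisfies $\beta^\pm(\rho,R)=B(\rho,R)$ at a pair $(\rho,R)\in\Omega$, then*
$$\beta^\pm(\tau(t),R)=0\quad\text{for all }t\in\mathbb R.\tag{5}$$
*Every exponentially consistent estimator satisfies $\beta^\pm(\rho,R)<B(\rho,R)$ on the whole of $\Omega$.*

*Proof.* The relation (5) follows from (3) and continuity. Since $[\log\tau,\rho]=(1-\alpha)[\log\sigma,\rho]\ne0$, there is $t$ with $\tau(t)\ne\tau$. We have $D(\tau(t)\|\rho)=B(\rho,R)$, so (1) gives $\kappa(D(\tau(t)\|\sigma)-R)>0$. Under the state $\tau(t)$, the tail event is therefore an estimation error of fixed positive size. Thus (5) contradicts exponential consistency. ∎

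## 3 Analysis on attainability

In this section, we require only consistency. We assume that $\sigma$ is not completely mixed, so that $\Omega$ is nonempty and has dimension $d^2$. The *attainment set* of an estimator is
$$\mathcal A:=\{(\rho,R)\in\Omega:\ \beta^\pm(\rho,R)=B(\rho,R)\}.$$
We first show that $\mathcal A$ can contain a whole commutative family of states, which need not commute with $\sigma$.

**Theorem 4.** *For every orthonormal basis of $\mathcal H$, there is a consistent estimator whose attainment set contains all $(\rho,R)\in\Omega$ such that $\rho$ is diagonal in this basis.*

The construction is given in Appendix B. It extends the one-point constructions of [3, 5] by using the joint measurement of the Young index and the type [15, 16].

To show that this example has the largest possible dimension, we define the real vector space
$$N(\rho,R):=\operatorname{span}\{\tau(t)-\tau:\ t\in\mathbb R\}$$
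and denote its dimension by $k(\rho,R)$. In an eigenbasis of $\rho$ with eigenvalues $r_i$, we have
$$(\tau(t)-\tau)_{ij}=(e^{it\nu_{ij}}-1)\tau_{ij},\qquad \nu_{ij}:=\log(r_i/r_j).$$
The functions $e^{it\nu}-1$ with $\nu\ne0$ are linearly independent. Hence $k$ is the number of distinct nonzero values $\nu_{ij}$ with $\tau_{ij}\neq0$. Since $[\tau,\rho]\ne0$ and $\nu_{ji}=-\nu_{ij}$, we have $2\le k\le d^2-d$.

We call a *pair* $(\rho,R)$ generic when $k=d^2-d$. This is an open condition, and it implies that $N(\rho,R)$ consists of all Hermitian matrices with zero diagonal. We call a *state* $\rho$ generic when the numbers $\nu_{ij}$ with $i\ne j$ are distinct and $\log\sigma$ has no zero off-diagonal entry in the eigenbasis of $\rho$.

Almost every state is generic, because each off-diagonal entry of $U^\dagger(\log\sigma)U$ is a nonzero real-analytic function of the unitary $U$. For a generic state and $i\ne j$, we have
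$$\frac{d}{d\alpha}(\tau_\alpha)_{ij}\Big|_{\alpha=1}=-\frac{r_i-r_j}{\nu_{ij}}(\log\sigma)_{ij}\ne0 .$$
By analyticity in $\alpha$, all but countably many thresholds then give generic pairs. Thus the generic pairs have full measure in $\Omega$.

**Theorem 5.** *For every consistent estimator, the following statements hold.*

1. *The generic pairs in $\mathcal A$ form a set of Hausdorff dimension at most $d$.*
2. *The whole set $\mathcal A$ has Hausdorff dimension at most $d^2-2$. For almost every $\rho$, the inequality $\beta^\pm(\rho,R)<B(\rho,R)$ holds for all $R$ with $(\rho,R)\in\Omega$.*

*The dimension $d$ in the first statement is reached by some consistent estimator.*

**Theorem 6.** *Let $\{\rho_\theta\}$ be a $C^1$ family of generic states, indexed by a connected open subset of $\mathbb R^m$. There is a consistent estimator that attains the Bahadur type bound at all pairs $(\rho_\theta,R)\in\Omega$ if and only if the states $\rho_\theta$ commute with each other.*

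Both theorems rest on a constraint between two points of $\mathcal A$. Primed symbols refer to the second point.

**Lemma 7.** *For a consistent estimator, let $(\rho,R),(\rho',R')\in\mathcal A$ belong to the same tail, and assume $\kappa(R'-R)\ge0$. Then, for all $t\in\mathbb R$,*
$$\mathrm{Tr}\,(\tau(t)-\tau')(\log\rho'-\log\rho)\le\kappa(R'-R).\tag{6}$$

*Proof.* The tail event for $R'$ contains the tail event for $R$. Hence (5) gives $\beta^\pm(\tau(t),R')=0$.

We recall the strong converse of Stein's lemma [17]. If tests $T_n$ satisfy $\liminf\frac{-1}n\log\mathrm{Tr}\,T_n\rho'^{\otimes n}>D(\omega\|\rho')$, then $\mathrm{Tr}\,T_n\omega^{\otimes n}$ decays exponentially. Taking $\omega=\tau(t)$, we obtain $\beta^\pm(\rho',R')\le D(\tau(t)\|\rho')$. With $\Delta:=\log\rho'-\log\rho$, we have
$$\begin{aligned}
B(\rho,R)-\mathrm{Tr}\,\tau(t)\Delta&=D(\tau(t)\|\rho')\overset{(a)}{\ge}D(\tau'\|\rho')=D(\tau'\|\rho)-\mathrm{Tr}\,\tau'\Delta\\
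&\overset{(b)}{\ge}B(\rho,R)-\kappa(R'-R)-\mathrm{Tr}\,\tau'\Delta .
\end{aligned}$$
Step $(a)$ uses $(\rho',R')\in\mathcal A$, and step $(b)$ uses (1) with $\omega=\tau'$. Rearranging gives (6). ∎

*Proof of Theorem 5.* We use the traceless part of $\log\rho$, together with $R$, as smooth coordinates on $\Omega$. They take values in a Euclidean space of dimension $d^2$. Since $\tau(t)-\tau'$ is traceless, only the traceless part of $\log\rho'-\log\rho$ enters (6).

Fix a point of $\Omega$, with associated quantities $\tau_*$, $\kappa_*$ and $k$. Choose $t_1,\dots,t_k$ such that the matrices $Y_j:=\tau_*(t_j)-\tau_*$ are linearly independent. Put $t_0:=0$ and $Y_0:=0$. For a vector $v=(\Delta,r)$ of the coordinate space, we define
$$\ell_j(v):=\kappa_*r-\mathrm{Tr}\,Y_j\Delta\quad(j=0,\dots,k),\qquad \ell:=\sum_{j=0}^k\ell_j .$$
Since $\kappa_*\neq0$, the $k+1$ functionals $\ell_j$ are linearly independent. Let $Q$ be the orthogonal projection onto their common kernel, which has dimension $d^2-k-1$. There is a constant $C$ such that all $v$ satisfy
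$$|v|\le C\Big(|Qv|+\sum_{j}|\ell_j(v)|\Big).\tag{7}$$

Put $\eta:=1/(4C(k+1))$. Take two points of $\mathcal A$ near the fixed point, label them so that $\kappa_*(R'-R)\ge0$, and let $v$ be the primed point minus the unprimed point. As the neighborhood shrinks, $\kappa\to\kappa_*$ and $\tau(t_j)-\tau'\to Y_j$ uniformly. In a sufficiently small neighborhood, (6) therefore gives $\ell_j(v)\ge-\eta|v|$ for every $j$. This implies
$$\sum_j|\ell_j(v)|\le\ell(v)+2(k+1)\eta|v| .$$
Substituting into (7), we obtain
$$|v|\le2C\big(|Qv|+|\ell(v)|\big).$$

Hence the linear map $(Q,\ell)$ is a bi-Lipschitz embedding of this part of $\mathcal A$ into $\mathbb R^{d^2-k}$, and this part has Hausdorff dimension at most $d^2-k$. We have $k=d^2-d$ at generic pairs and $k\ge2$ everywhere, so countable covers give both dimension bounds. The projection of $\mathcal A$ to $\mathcal S$ has dimension at most $d^2-2<\dim\mathcal S$, and is therefore a null set.

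Finally, we apply Theorem 4 to the eigenbasis of a generic state. The pairs with diagonal $\rho$ form a $d$-dimensional manifold. Its generic pairs form a nonempty open subset, which is contained in $\mathcal A$. ∎

*Proof of Theorem 6.* Theorem 4 gives the "if" part. For the converse, fix $\theta$ and choose $R$ such that $(\rho_\theta,R)$ is generic. For a direction $e\in\mathbb R^m$, we apply (6) with $\rho=\rho_\theta$, $\rho'=\rho_{\theta+\delta e}$ and $R'=R$. Dividing by $\delta$ and letting $\delta\to0$ from both sides, we obtain
$$\mathrm{Tr}\,(\tau(t)-\tau)\,\partial_e\log\rho_\theta=0\quad\text{for all }t .$$
By genericity, $\partial_e\log\rho_\theta$ is diagonal in the eigenbasis of $\rho_\theta$. The spectrum is simple, so first-order perturbation theory shows that all eigenprojections have zero derivative. They are constant because the parameter set is connected. ∎

## 4 Optimality of the estimator based on Schur transform

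We now look for an exponent that one estimator attains at all states. Under Schur duality,
$$\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda,\qquad G^{\otimes n}=\bigoplus_\lambda\pi_\lambda(G)\otimes I ,$$
where $\lambda$ runs over Young indices and $\pi_\lambda$ is the irreducible representation of the general linear group on $\mathcal U_\lambda$. The number $d_{n,d}:=\sum_\lambda\dim\mathcal U_\lambda$ is at most $(n+1)^{(d+2)(d-1)/2}$ [1].

Let $\{u_{\lambda,j}\}_j$ be an orthonormal eigenbasis of $\pi_\lambda(\sigma)$. The estimator of [1] measures $M_{\lambda,j}:=|u_{\lambda,j}\rangle\langle u_{\lambda,j}|\otimes I$ and outputs $-\frac1n\log\mathrm{Tr}\,M_{\lambda,j}\sigma^{\otimes n}$. We call it the *Schur estimator*. It is exponentially consistent [1].

For $\rho\in\mathcal S\setminus\{\sigma\}$ and $s>-1$, we put
$$A_s:=\sigma^{s/2}\rho\sigma^{s/2},\qquad \varphi(s):=(1+s)\log\mathrm{Tr}\,A_s^{1/(1+s)}=-s\tilde D_{\frac1{1+s}}(\rho\|\sigma),$$
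where $\tilde D_\alpha$ is the sandwiched Rényi relative entropy. Appendix C shows that $-\varphi'$ decreases strictly from a limit $\tilde R_c(\rho)>D(\rho\|\sigma)$ to $0$. For $0<R<\tilde R_c(\rho)$, we define
$$E(\rho,R):=\max_{s>-1}\ s\Big(\tilde D_{\frac1{1+s}}(\rho\|\sigma)-R\Big).\tag{8}$$
The function $\varphi$, and hence $E$, is unchanged when $\rho$ is replaced by $\sigma^{it}\rho\sigma^{-it}$.

**Theorem 8.** *Let $\rho\in\mathcal S\setminus\{\sigma\}$, $0<R<\tilde R_c(\rho)$ and $R\neq D(\rho\|\sigma)$. Let $s$ be the maximizer in (8). Every consistent estimator satisfies*
$$\int_{-\infty}^\infty\frac{\pi}{2\cosh^2\pi t}\,\beta^\pm(\sigma^{ist}\rho\sigma^{-ist},R)\,dt\le E(\rho,R).\tag{9}$$
*The Schur estimator has $\beta^\pm(\rho,R)=E(\rho,R)$. For every $n$, its tail probability is at most $e^{-nE(\rho,R)}$ for the lower tail, and at most $d_{n,d}^{|s|}e^{-nE(\rho,R)}$ for the upper tail.*

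The proof is given in Appendix C. Since $\beta^\pm(\cdot,R)$ is continuous, an estimator that beats the Schur estimator at $\rho$ is strictly worse at another state $\sigma^{it}\rho\sigma^{-it}$, for the same threshold.

**Remark 9.** For the lower tail, the derivation in [1, Appendix C] has the factor $s/(1+s)$ in place of the factor $s$ in (8). That evaluation can thus be raised to $E$, and no estimator raises it further along a whole orbit. The achievability of exponents of this form is familiar from pinching and Schur measurements [9, 16, 18, 19], and the paper [9] treats the worst case over a family of phase-rotated states. The new part of Theorem 8 is (9), which bounds a local average rather than the worst case.

The known relation $\frac{d}{d\alpha}\tilde D_\alpha|_{\alpha=1}=V(\rho\|\sigma)/2$ [20] gives $\varphi''(0)=V(\rho\|\sigma)$. Also, $\partial B/\partial R=-\kappa$. Hence, for $R=D(\rho\|\sigma)\pm\epsilon$,
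$$E(\rho,R)=\frac{\epsilon^2}{2V(\rho\|\sigma)}+O(\epsilon^3),\qquad B(\rho,R)=\frac{\epsilon^2}{2\psi''(1)}+O(\epsilon^3),\tag{10}$$
locally uniformly in $\rho$. In this regime $s=O(\epsilon)$, so the average in (9) concentrates near $\rho$. This yields the varentropy bound almost everywhere, without a condition such as the strong consistency of [3].

**Corollary 10.** *Every consistent estimator satisfies, for almost every $\rho$ and both signs,*
$$\liminf_{\epsilon\downarrow0}\frac{\beta^\pm(\rho,D(\rho\|\sigma)\pm\epsilon)}{\epsilon^2}\le\frac1{2V(\rho\|\sigma)} .\tag{11}$$

*Proof.* Fix a sign and $\rho\ne\sigma$. Put $\rho_u:=\sigma^{iu}\rho\sigma^{-iu}$, and note that $D:=D(\rho_u\|\sigma)$ and $V:=V(\rho_u\|\sigma)$ do not depend on $u$. If (11) fails at $\rho_u$, then $u$ belongs to one of the closed sets
$$F_m:=\Big\{u:\ \beta^\pm(\rho_u,D\pm\epsilon)\ge\Big(1+\frac1m\Big)\frac{\epsilon^2}{2V}\ \text{ for all }0<\epsilon<\frac1m\Big\},\qquad m=1,2,\dots$$

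Suppose that $F_m$ has a Lebesgue density point $u$. In (9) at $\rho_u$, the weight of $\{t:u+st\in F_m\}$ tends to one as $\epsilon\to0$. Then (9) contradicts (10). Hence each $F_m$ is a null set.

The set of states violating (11) is Borel, because monotonicity in $\epsilon$ allows us to restrict the limit to rational $\epsilon$. The Lebesgue measure on $\mathcal S$ is invariant under $\rho\mapsto\rho_u$, so Fubini's theorem completes the proof. ∎

**Example 11.** Let $d=2$, let $X$ be the Pauli matrix, and take
$$\rho\propto\mathrm{diag}(e^{\nu},1),\qquad \sigma\propto e^{\log\rho-X},\qquad R=D(\rho\|\sigma)-\epsilon$$
with $\nu>0$. Then $\log\rho-\log\sigma=X+D(\rho\|\sigma)I$. Hence $V(\rho\|\sigma)=1$ and
$$\psi''(1)=\int_0^1\mathrm{Tr}\,\rho^uX\rho^{1-u}X\,du=\frac{2\tanh(\nu/2)}{\nu}.$$
By (10), the ratio $B/E$ tends to $\nu/(2\tanh(\nu/2))$ as $\epsilon\to0$. The estimator of Theorem 4 can therefore beat the Schur estimator by an arbitrarily large factor in the exponent.

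Next, let $J$ be the integral in (3) for the Schur estimator. Every state $\omega$ satisfies $D(\omega\|\sigma)=D(\omega\|\rho)+D(\rho\|\sigma)+\mathrm{Tr}\,\omega X$. Since $\tau$ is a real matrix, we have $\mathrm{Tr}\,\tau(t)X=\cos(\nu t)\,\mathrm{Tr}\,\tau X$. These relations give
$$D(\tau(t)\|\sigma)-R=(\epsilon+B)(1-\cos\nu t).$$
Theorem 8, the expansion (10) and Fatou's lemma yield
$$\liminf_{\epsilon\downarrow0}\frac JB\ge\frac{2\tanh(\nu/2)}{\nu}\int_{-\infty}^\infty\frac{\pi(1-\cos\nu t)^2}{2\sinh^2\pi t}dt .$$
As $\nu\to\infty$, the right-hand side tends to $\frac1\pi\int_{-\infty}^\infty u^{-2}(1-\cos u)^2du=1$. Thus the new term can account for almost all of $B$, and its constant in (3) is optimal.

## 5 Discussion

We have determined how far the tail exponents of [1] can be improved, for full-rank states and thresholds below the critical values. At prescribed mutually commuting states, they can be raised to the Bahadur type bound, and the gain can be an arbitrarily large factor. At a state that does not commute with $\sigma$, attaining this bound costs exponential consistency. Even at this cost, it is possible only on a set of dimension at most $d$ among the generic pairs. In the local average (9), the Schur estimator is already optimal.

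We have not treated singular states or upper-tail thresholds beyond the critical values. Another open problem is to characterize the finite subsets of $\Omega$ that are contained in an attainment set. Lemma 7 gives a necessary condition, but we do not know a matching sufficient one.

## Appendix A. Interpolation of acceptance probabilities: Proof of Lemma 1

We put $b_n(\omega):=\frac{-1}n\log\mathrm{Tr}\,T_n\omega^{\otimes n}\ge0$. For large $n$, we have $T_n\ne0$, so $b_n$ is finite on $\mathcal S$. If $e^{-\eta}\omega\le\omega'\le e^\eta\omega$, then $|b_n(\omega)-b_n(\omega')|\le\eta$. Since $\beta=0$ on $K$, the function $\beta$ is finite and continuous on $\mathcal S$.

Hirschman's inequality [11] (see also [13]) reads as follows. Let $f$ be bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and holomorphic in its interior. For $0<x<1$,
$$\log|f(x)|\le\int_{-\infty}^\infty\Big(p_-(x,t)\log|f(2it)|+p_+(x,t)\log|f(1+2it)|\Big)dt,\tag{12}$$
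where
$$p_\pm(x,t):=\frac{\sin\pi x}{\cosh2\pi t\pm\cos\pi x}.$$
The same inequality holds for the Hilbert–Schmidt norm of a matrix-valued function $F$. To see this, apply (12) to $f(z)=\mathrm{Tr}\,F(x)^\dagger F(z)/\|F(x)\|_2$.

We define
$$g(z):=W^{z/2}A^{z/2}\omega^{(1-z)/2},\qquad G_x:=W^{x/2}A^x\omega^{1-x}W^{x/2}.$$
Since $A$ and $\omega$ commute, we have
$$g(x+2it)\,g(x+2it)^\dagger=W^{it}G_xW^{-it},\qquad G_0=\omega,\qquad G_1=\rho .$$
The function $F(z):=T_n^{1/2}g(z)^{\otimes n}$ is entire and bounded on the strip, and it satisfies $\|F(z)\|_2^2=\mathrm{Tr}\,T_n(g(z)g(z)^\dagger)^{\otimes n}$. Hence (12) gives the finite-size inequality
$$\int_{-\infty}^\infty\Big(p_+(x,t)\,b_n(W^{it}\rho W^{-it})+p_-(x,t)\,b_n(W^{it}\omega W^{-it})\Big)dt\le b_n\Big(\frac{G_x}{\mathrm{Tr}\,G_x}\Big)-\log\mathrm{Tr}\,G_x .$$

For small $x$, the state $G_x/\mathrm{Tr}\,G_x$ belongs to the open set $K$. The first term on the right then tends to zero as $n\to\infty$, and Fatou's lemma gives
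$$\int_{-\infty}^\infty\Big(p_+(x,t)\,\beta(W^{it}\rho W^{-it})+p_-(x,t)\,\beta(W^{it}\omega W^{-it})\Big)dt\le-\log\mathrm{Tr}\,G_x .\tag{13}$$
As $x\downarrow0$, we have for $t\neq 0$
$$\frac{p_+(x,t)}x\to\frac{\pi}{2\cosh^2\pi t},\qquad\frac{p_-(x,t)}x\to\frac{\pi}{2\sinh^2\pi t}.$$
Since $\mathrm{Tr}\,G_x=\mathrm{Tr}\,W^xA^x\omega^{1-x}$, we also have
$$-\frac1x\log\mathrm{Tr}\,G_x\to\mathrm{Tr}\,\omega(\log\omega-\log W-\log A).$$
Dividing (13) by $x$ and using Fatou's lemma again, we obtain (2). ∎

## Appendix B. Estimator for a commutative family: Proof of Theorem 4

### B.1 Construction

We put $m:=n-\lceil\sqrt n\rceil$. Young indices and spectra are ordered decreasingly, and $\operatorname{diag}\omega$ denotes the diagonal of $\omega$ in the given basis. The estimator has three steps.

1. On $\lceil\sqrt n\rceil$ copies, run any consistent tomography with finitely many outcomes, and obtain $\hat\rho$.
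2. On the other $m$ copies, measure the Young index $\lambda$ and the vector $\mu$ of occupation numbers in the given basis. These two projective measurements commute.
3. Let $\mathcal C_{\lambda,\mu}$ be the compact set of all states $\omega$, possibly singular, with
$$\|\operatorname{spec}\omega-\lambda/m\|_1\le m^{-1/4},\qquad\|\operatorname{diag}\omega-\mu/m\|_1\le m^{-1/4}.$$
Choose $\hat\omega\in\mathcal C_{\lambda,\mu}$ closest to $\hat\rho$ in trace norm, and output $D(\hat\omega\|\sigma)$.

An outcome $(\lambda,\mu)$ occurs only when $\mu$ is a weight of $\mathcal U_\lambda$, and then $\mu$ is majorized by $\lambda$. By Horn's theorem [21], some state has spectrum $\lambda/m$ and diagonal $\mu/m$. Hence $\mathcal C_{\lambda,\mu}$ is nonempty.

### B.2 Evaluation

Let $\rho\in\mathcal S$ be arbitrary. The probability of $\lambda$ is at most $(m+1)^{d(d-1)/2}e^{-mD(\lambda/m\|\operatorname{spec}\rho)}$ [22]. The probability of $\mu$ is at most $e^{-mD(\mu/m\|\operatorname{diag}\rho)}$ by the method of types. There are polynomially many outcomes, so Pinsker's inequality shows that $\rho\in\mathcal C_{\lambda,\mu}$ with probability tending to one. In that event, $\|\hat\omega-\rho\|_1\le2\|\hat\rho-\rho\|_1$. Thus the estimator is consistent.

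Now let $\rho=\mathrm{diag}(r_1,\dots,r_d)$, and let $H$ be the Shannon entropy. For every $\omega\in\mathcal C_{\lambda,\mu}$, we have
$$\begin{aligned}
P_\rho(\lambda,\mu)&\le\dim\mathcal U_\lambda\,\dim\mathcal V_\lambda\prod_ir_i^{\mu_i}\\
&\overset{(a)}{\le}d_{m,d}\exp\Big(mH(\lambda/m)+\sum_i\mu_i\log r_i\Big)\overset{(b)}{=}e^{-mD(\omega\|\rho)+o(m)} .
\end{aligned}$$
Step $(a)$ uses $\dim\mathcal V_\lambda\le m!/\prod_i\lambda_i!\le e^{mH(\lambda/m)}$. Step $(b)$ uses the uniform continuity of $H$, and its error term is uniform in $\lambda$, $\mu$ and $\omega$.

If the output lies in the tail, then (1) gives $D(\hat\omega\|\rho)\ge B(\rho,R)$. Hence every $(\lambda,\mu)$ that can produce such an output has probability at most $e^{-mB(\rho,R)+o(m)}$. Summing over these outcomes and using $m/n\to1$, we obtain $\beta^\pm(\rho,R)\ge B(\rho,R)$. Theorem 2 gives the opposite inequality. ∎

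## Appendix C. Exact exponents: Proof of Theorem 8

### C.1 Preparation

We define the state $\omega_s:=A_s^{1/(1+s)}/\mathrm{Tr}\,A_s^{1/(1+s)}$, so that
$$A_s=e^{\varphi(s)}\omega_s^{1+s}.\tag{14}$$
Using $\frac{d}{ds}A_s=\frac12(A_s\log\sigma+(\log\sigma)A_s)$, we obtain
$$\varphi'(s)=\log\mathrm{Tr}\,A_s^{1/(1+s)}+\mathrm{Tr}\,\omega_s\log\sigma-\frac{\mathrm{Tr}\,\omega_s\log A_s}{1+s}=-D(\omega_s\|\sigma).\tag{15}$$

Let $q$ be the list of the eigenvalues of all the matrices $(\dim\mathcal V_\lambda)\pi_\lambda(\omega_s)$. It is a probability vector of length $d_{n,d}$. By (14), the Schur estimator satisfies
$$\mathbb E_\rho\,e^{-ns\hat D_n}=\sum_\lambda(\dim\mathcal V_\lambda)^{1+s}\,\mathrm{Tr}\,\pi_\lambda(A_s)=e^{n\varphi(s)}\sum_lq_l^{1+s}.\tag{16}$$
The last sum lies between $1$ and $d_{n,d}^{-s}$. Hence $\varphi$ is a limit of normalized cumulant generating functions, and so it is convex.

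Choose $c,c'>0$ with $c\sigma\le\rho\le c'\sigma$. Then $c\sigma^{1+s}\le A_s\le c'\sigma^{1+s}$, which gives $\log c\le\varphi(s)\le\log c'$. Since $\varphi'(0)=-D(\rho\|\sigma)\ne0$, the bounded function $\varphi$ is not affine. It is also analytic, so it is strictly convex. Boundedness further gives $\varphi'(s)\to0$ as $s\to\infty$.

Thus $-\varphi'$ decreases strictly from $\tilde R_c(\rho):=-\lim_{s\downarrow-1}\varphi'(s)$ to $0$. By (15), the maximizer in (8) is the unique $s$ with $D(\omega_s\|\sigma)=R$. It is positive for the lower tail and negative for the upper tail, and $E(\rho,R)=-sR-\varphi(s)$.

### C.2 Converse and achievability

Take $s'>s$ for the lower tail and $-1<s'<s$ for the upper tail. Then $\omega_{s'}$ belongs to the set $K$ in (4). We apply Lemma 1 with $W=\sigma^{-s'}$, $A=A_{s'}$ and $\omega=\omega_{s'}$. By (14), the right-hand side of (2) equals
$$-s'D(\omega_{s'}\|\sigma)-\varphi(s'),$$
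which tends to $E(\rho,R)$ as $s'\to s$. We drop the second integral in (2) and replace $t$ by $-t$ in the first. The continuity of $\beta^\pm(\cdot,R)$ and Fatou's lemma then give (9).

For the Schur estimator, Markov's inequality bounds the tail probability by $e^{nsR}\,\mathbb E_\rho e^{-ns\hat D_n}$. Together with (16), this proves the two finite-size bounds. In particular, $\beta^\pm\ge E(\rho,R)$ at every state $\sigma^{it}\rho\sigma^{-it}$. The inequality (9) and continuity force equality. ∎
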